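# The Replica Formula for Arbitrary Priors: Denoising Profiles, Information, and Learning Curves

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much do $m$ labeled examples reveal about a signal? For generalized linear models with Gaussian covariates, the replica formula gives the exact answer when the signal has independent coordinates. What if the signal is a Markov chain, or the output of a trained generator? It has been conjectured that the prior still enters only through its behavior under additive Gaussian noise. We find the correct form of this statement for arbitrary priors and prove it. The usual formula can fail, because it averages over signals before optimizing. We instead attach to each signal the denoising error it suffers at every signal-to-noise ratio. This profile determines the information density of the sample up to $o(m)$, with an explicit error bound that does not involve the dimension. When the norm of the signal concentrates, the profile also determines the Bayes-optimal estimation error. The output channel need not be smooth. Examples include ergodic sources, generative priors with fixed weights, and binary signals of any sublinear sparsity.

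## 1 Introduction

A basic problem in learning theory is to compute the Bayes-optimal learning curve. We consider the generalized linear model
$$X\sim\mu,\qquad a_i\overset{\rm iid}{\sim}N(0,I_d),\qquad y_i\sim P(\cdot\mid\langle a_i,X\rangle).\tag{1}$$
The learner knows the prior $\mu$ and the channel $P$, and observes $\mathcal D_m=(a_i,y_i)_{i\le m}$. The model includes linear and logistic regression, the perceptron, and noisy phase retrieval. It also includes correlated Gaussian covariates, since the square root of their covariance can be absorbed into $X$.

Suppose $X$ has i.i.d. coordinates, $\|X\|\approx1$, and $m$ is proportional to $d$. The replica formula, proved by Barbier et al. (2019), then reads
$$I(X;\mathcal D_m)=\inf_{\gamma\ge0}\max_{t\in[0,1]}\Big\{I(X;\sqrt\gamma X+Z)-\frac{\gamma t}{2}+mJ(t)\Big\}+o(m).\tag{2}$$
Here $Z\sim N(0,I_d)$, and $J(t)$ is the information in one label when a fraction $t$ of the variance of its input is unknown.

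The right side of (2) makes sense for any prior. Reeves (2017) conjectured that formulas of this kind hold well beyond the solved cases, and Truong (2023) derived them heuristically for Markov priors. This paper resolves the question of general priors for model (1).

**The Obstacle: Averaging over Signals.** Without further assumptions, (2) is false. Let the signal be a fixed vector with probability one half, and a random sparse vector otherwise. With few samples, the squared error is near $0$ in the first case and near $1$ in the second. Each label therefore carries $J(1)/2$ nats on average. Formula (2) sees only the mean error and predicts $J(1/2)$; see Example 4.

**The Formula: Complexity plus Loss.** The remedy is to optimize separately for each signal. Let $i_x(\gamma)$ be half the squared error of the Bayes denoiser on the signal $x$, integrated over signal-to-noise ratios (SNRs) up to $\gamma$. For unit-norm signals, set
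$$R_x(t)=\sup_{\gamma\ge0}\{i_x(\gamma)-\gamma t/2\}.$$
Theorem 1 shows that the information density of the sample satisfies
$$\iota(X;\mathcal D_m)=\min_{t\in[0,1]}\{R_X(t)+mJ(t)\}+o(m)\quad\text{in }L^1,\tag{3}$$
uniformly over all dimensions and all priors on the sphere. The theorem also allows signals of varying norm. The left side of (3) is the cumulative log-loss regret of the Bayes predictor. Theorem 2 identifies the minimizer $t$ with the squared estimation error, up to the sign ambiguity of even channels.

**The Proof: Revealing the Profile.** Interpolation proofs of replica formulas require the information density to concentrate. For a general prior it does not, but it does concentrate conditionally on the signal. Its conditional mean is a monotone function of two parameters, the sample size and an auxiliary SNR. A sufficiently fine quantization of this function has entropy $O(m^{2/3})$. Revealing it costs negligible information and splits the prior into classes on which concentration holds. We then interpolate within each class, using only dimension-free estimates.

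### 1.1 Preliminaries and Notation

Throughout, $\mu$ has a finite second moment and $P$ is a Markov kernel from $\mathbb R$ to a standard Borel space. Logarithms are natural, and $C$ is a universal constant that may change between lines. We write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and $\|\cdot\|_p$ for the $L^p$ norm of a random variable. The information density is
$$\iota(W;D)=\log\frac{dP_{W,D}}{d(P_W\otimes P_D)}(W,D),$$
and its mean is $I(W;D)$. A subscript on $\iota$ indicates the prior.

We use two known identities. Let $U$ have finite moments of all orders, and let $\Sigma_\gamma=\operatorname{Cov}(U\mid\sqrt\gamma U+Z)$. Then
$$\frac{d}{d\gamma}I(U;\sqrt\gamma U+Z)=\frac12\mathbb E\operatorname{tr}\Sigma_\gamma,\qquad \frac{d}{d\gamma}\mathbb E\operatorname{tr}\Sigma_\gamma=-\mathbb E\|\Sigma_\gamma\|_F^2\tag{4}$$
(Guo, Shamai and Verdú, 2005; Payaró and Palomar, 2009). We also apply them conditionally on other observations.

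### 1.2 Related Work

Replica predictions for (1) go back to Györgyi (1990) and Tanaka (2002), among others. For the linear channel with product priors, they were proved by Reeves and Pfister (2019) and Barbier et al. (2020). Barbier et al. (2019) treated general channels.

Several dependent priors have since been solved. These include networks with random Gaussian weights (Gabrié et al., 2018; Chen and Xia, 2023) and rotationally invariant matrices (Xu et al., 2025). For the different problem of spiked tensor estimation, Chen, Mourrat and Xia (2022) allow general priors but assume concentration of the free energy. For arbitrary priors, Haussler and Opper (1997) bound the mutual information through metric quantities, and Jalal et al. (2021) determine the measurement complexity of compressed sensing up to constant and logarithmic factors. To our knowledge, no exact formula was available for (1) in this generality.

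Our proof builds on earlier techniques. The adaptive path in Proposition 3 is a discrete version of the method of Barbier and Macris (2019). Computing the value of one more sample through a Gaussian approximation follows Reeves and Pfister (2019). Reducing posterior covariance with a weak Gaussian observation is standard; see Eldan (2020). Our decomposition into classes is related to information-spectrum slicing (Han, 2003). The shape of (3) recalls the index of resolvability of Barron and Cover (1991), which provides upper bounds.

## 2 Prior and Channel: Two Scalar Functions

### 2.1 The Prior: Denoising across Scales

**Definition 1 (Profile and Complexity).** For $x\in\mathbb R^d$, $\gamma\ge0$ and $t\in[0,1]$, let
$$i_x(\gamma)=\mathrm{KL}\big(N(\sqrt\gamma x,I_d)\,\big\|\,\mathrm{Law}(\sqrt\gamma X+Z)\big),\qquad R_x(t)=\sup_{\gamma\ge0}\Big\{i_x(\gamma)-\frac{\gamma t\|x\|^2}{2}\Big\}.$$

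Let $\hat x_\gamma(y)=\mathbb E[X\mid\sqrt\gamma X+Z=y]$. The mismatched estimation formula of Verdú (2010), with true prior $\delta_x$, states that
$$i_x(\gamma)=\frac12\int_0^\gamma\mathbb E\|x-\hat x_u(\sqrt u\,x+Z)\|^2\,du.\tag{5}$$
Thus $i_x$ is nondecreasing. If the integrand is also nonincreasing, $R_x(t)$ is half the area under the error curve that lies above the level $t\|x\|^2$. Note that $\mathbb E\,i_X(\gamma)=I(X;\sqrt\gamma X+Z)$.

### 2.2 The Channel: Information in One Label

**Definition 2 (Channel Function).** Let $V,W$ be independent standard normal variables. For $r\ge0$ and $t\in[0,1]$, let
$$J_r(t)=I(W;y\mid V),\qquad y\sim P\big(\cdot\mid r(\sqrt{1-t}\,V+\sqrt t\,W)\big).$$
We write $J=J_1$.

**Proposition 1.** *Suppose $J_r(1)<\infty$. Then $J_r$ is continuous and concave, $J_r(0)=0$, and $0\le J_r'(t)\le1/(2t)$. If $J_r(1)>0$, then $J_r$ is strictly increasing.*

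Concavity appears in Barbier et al. (2019) under regularity conditions. For linear regression with noise variance $\sigma^2$, we have $J_r(t)=\frac12\log(1+r^2t/\sigma^2)$. For logistic regression, $J_r(t)\le r^2t/8$. For the noiseless perceptron, $J_r(t)\le C\sqrt t$.

## 3 Interpolation on the Sphere

We first study a smoothed model. Fix $r>0$ with $J_r(1)<\infty$ and fix $\eta\in(0,1)$. Put $L=1/\eta$ and $\rho=\sqrt{1-\eta}$. The signal $U\sim\nu$ lies on the unit sphere, and the data $\tilde{\mathcal D}_k=(a_i,y_i)_{i\le k}$ have labels
$$y_i\sim P\big(\cdot\mid r(\rho\langle a_i,U\rangle+\sqrt\eta\,\xi_i)\big),\qquad\xi_i\overset{\rm iid}{\sim}N(0,1).\tag{6}$$
The channel function of this model is
$$\tilde J(t)=J_r(\eta+(1-\eta)t)-J_r(\eta).$$
It is concave, with $0\le\tilde J'\le L/2$. Define $\tilde J^*(\lambda)=\max_{t\in[0,1]}\{\tilde J(t)-\lambda t/2\}$.

### 3.1 One More Sample

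**Proposition 2.** *If $\nu$ has covariance $\Sigma$, then*
$$\big|I(U;\tilde{\mathcal D}_1)-\tilde J(\operatorname{tr}\Sigma)\big|\le CL\|\Sigma\|_F^{1/4}.$$

We apply this to posteriors. By (4), their covariances have small Frobenius norm at most SNRs, whatever the prior.

### 3.2 Exchanging Samples for Gaussian Observations

Let $Y_\gamma=\gamma U+B_\gamma$, where $B$ is an independent Brownian motion. Define
$$\iota(k,\gamma)=\iota(U;\tilde{\mathcal D}_k,Y_\gamma),\qquad F(k,\gamma)=\mathbb E\,\iota(k,\gamma),$$
$$\mathcal V(\nu)=\sup_{k\le m,\ \gamma\le3mL}\mathbb E|\iota(k,\gamma)-F(k,\gamma)|.$$

**Proposition 3.** *Let $\mathcal E=Lm^{8/9}+m^{2/9}\mathcal V(\nu)$.*

*(i) For every $\lambda\in[0,L]$,*
$$F(m,0)\le F(0,m\lambda)+m\tilde J^*(\lambda)+C\mathcal E.$$

*(ii) There is $\gamma_0\in[0,2mL]$ such that, with $t_0=2\partial_\gamma F(0,\gamma_0)$,*
$$F(m,0)\ge F(0,\gamma_0)-\gamma_0t_0/2+m\tilde J(t_0)-C\mathcal E.$$

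These bounds are useful when $\mathcal V(\nu)$ is small. For a general prior it can be of order $m$.

## 4 Beyond Self-Averaging: A Formula for Each Signal

### 4.1 Information

Return to model (1), and define
$$\Phi_m(x)=\min_{t\in[0,1]}\{R_x(t)+mJ_{\|x\|}(t)\},$$
$$\Psi_m(x)=\inf_{\gamma\ge0}\max_{t\in[0,1]}\Big\{i_x(\gamma)-\frac{\gamma t\|x\|^2}{2}+mJ_{\|x\|}(t)\Big\}.$$
The error bound depends on the prior only through the law of $\|X\|$, via
$$\omega(\eta)=\mathbb E J_{\|X\|}(\eta),\qquad\Lambda=\mathbb E\big[\log(2+|\log\|X\||)\,;\,X\ne0\big].$$

**Theorem 1 (Replica Formula for Arbitrary Priors).** *Assume $\omega(1)<\infty$ and $\Lambda<\infty$. For all $d,m\ge1$ and $\eta\in(0,1)$,*
$$\frac1m\mathbb E\big|\iota(X;\mathcal D_m)-\Phi_m(X)\big|\le2\omega(\eta)+C\big(\eta^{-1}m^{-1/9}+\Lambda m^{-7/9}\big).$$
*The same bound holds with $\Psi_m$ in place of $\Phi_m$.*

**Remark.** On the unit sphere, the only assumption is $J(1)<\infty$. Optimizing $\eta$ gives the rate $m^{-1/18}$ for linear and logistic regression, and $m^{-1/27}$ for the perceptron. We do not claim these exponents are optimal. The error is additive, so the theorem is most informative when the information is of order $m$.

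### 4.2 Estimation Error

Fix a channel with $0<J(1)<\infty$. Call it *even* if $P(\cdot\mid z)=P(\cdot\mid-z)$ for almost every $z$. Let $t_k(x)$ be the smallest minimizer in the definition of $\Phi_k(x)$.

**Definition 3.** A sequence of priors indexed by $m$, in arbitrary dimensions, is *regular* if
$$\|X\|\to1\text{ in }L^2,\qquad\Lambda=o(m^{7/9}),\qquad\lim_{\eta\to0}\limsup_{m\to\infty}\omega(\eta)=0.$$

Every sequence of priors on unit spheres is regular.

**Theorem 2 (Learning Curve).** *Consider a regular sequence. Let $K$ be independent and uniform on $\{1,\dots,m\}$, and let $X'$ be a posterior sample given $\mathcal D_K$. Then*
$$|\langle X,X'\rangle|-\big(1-t_K(X)\big)\to0\quad\text{in probability}.$$
*If the channel is not even, the absolute value can be removed, and*
$$\mathbb E\Big|\,\|X-\mathbb E[X\mid\mathcal D_K]\|^2-t_K(X)\Big|\to0.$$

Randomizing the sample size avoids the phase transitions at which $t_k(X)$ jumps. When the profile concentrates, we recover the classical form of the prediction.

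**Corollary 1 (Self-Averaging Priors).** *Consider a regular sequence such that $i_X(m\lambda)/m$ converges in probability to a constant $\mathsf i(\lambda)$ for each $\lambda\ge0$. For $\alpha>0$ and $k=\lfloor\alpha m\rfloor$,*
$$\frac1mI(X;\mathcal D_k)\to\varphi(\alpha):=\inf_{\lambda\ge0}\max_{t\in[0,1]}\Big\{\mathsf i(\lambda)-\frac{\lambda t}2+\alpha J(t)\Big\}.$$
*The function $\varphi$ is concave. If the channel is not even, then wherever $\varphi$ is differentiable,*
$$\mathbb E\|X-\mathbb E[X\mid\mathcal D_k]\|^2\to J^{-1}(\varphi'(\alpha)).$$

## 5 Examples

### 5.1 Warm-Up: Self-Averaging Priors

**Example 1 (Ergodic Sources).** Let $(\theta_i)$ be stationary and ergodic on a finite real alphabet, with $\mathbb E\theta_1^2=1$. Take $X=(\theta_1,\dots,\theta_d)/\sqrt d$ and $m=d$. Then $\Lambda=O(\log\log d)$, and the sequence is regular for each channel listed in Section 2.2.

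The process $\sqrt\lambda\theta_i+Z_i$ is stationary and ergodic. By the ergodic theorem for densities (Barron, 1985), its normalized negative log density converges almost surely to its differential entropy rate. Lemma 1(c) below gives uniform integrability. Hence Corollary 1 applies, with $\mathsf i(\lambda)$ the information rate of the source in Gaussian noise. This proves the replica prediction for ergodic finite-state Markov and hidden Markov sources.

**Example 2 (Generators with Fixed Weights).** Let $X=g(\xi)$, where $\xi$ is standard Gaussian and $g$ is any $\kappa$-Lipschitz map. Suppose $\mathbb E\|X\|^2=1$ and $\kappa\to0$. Tweedie's formula gives
$$\nabla_xi_x(\gamma)=\gamma\,\mathbb E[x-\hat x_\gamma(\sqrt\gamma x+Z)].$$
The Gaussian Poincaré inequality then yields $\operatorname{Var}(i_X(m\lambda)/m)\le\kappa^2\lambda^2$. The mean profiles are $\frac12$-Lipschitz in $\lambda$, so they converge along subsequences. For a regular sequence, Corollary 1 applies along each such subsequence.

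**Example 3 (Sublinear Sparsity).** Let $X$ be uniform over the $q$-sparse vectors with nonzero entries $q^{-1/2}$, where $q=o(d)$. Put $m=\lceil\log\binom dq\rceil$. By symmetry, $i_X$ is deterministic, and $i_X(m\lambda)/m\le\min\{\lambda/2,1\}$.

For $\lambda>2$, threshold the coordinates of the Gaussian observation at $\sqrt{\lambda'\log(d/q)}$, where $2<\lambda'<\lambda$. This makes $o(q)$ errors in expectation, so the conditional entropy of $X$ is $o(m)$. Together with the Lipschitz bound, this gives
$$\mathsf i(\lambda)=\min\{\lambda/2,1\},\qquad\varphi(\alpha)=\min\{\alpha J(1),1\}.$$
For every non-even channel with $J(1)<\infty$, the error therefore drops from $1$ to $0$ at $\log\binom dq/J(1)$ samples. Reeves, Xu and Zadik (2019) and Luneau, Macris and Barbier (2020) proved such transitions in restricted sparsity ranges.

### 5.2 Beyond Self-Averaging

**Example 4 (Failure of the Averaged Formula).** Mix the prior of Example 3 equally with a point mass at a unit vector. The limiting profile is $0$ on the point mass and $\min\{\lambda/2,1\}$ on the sparse vectors. Theorem 1 gives
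$$I(X;\mathcal D_{\lfloor\alpha m\rfloor})/m\to\tfrac12\min\{\alpha J(1),1\}.$$
Formula (2) gives $\min\{\alpha J(1/2),1/2\}$. For linear regression $J(1/2)>J(1)/2$, so (2) is wrong whenever $0<\alpha<1/J(1)$.

## A Proofs

Section A.1 collects facts about information densities. Sections A.2, A.3 and A.4 prove the results of Sections 2, 3 and 4 in turn.

### A.1 Information Densities

**Lemma 1.** *Assume the mutual informations below are finite.*

*(a) If $W\to D\to D'$ is a Markov chain, then $\mathbb E|\iota(W;D)-\iota(W;D')|\le I(W;D)-I(W;D')+1$.*

*(b) Fix a channel and two priors $\pi'\le\pi/p$. Under $\pi'$, the difference $\iota_\pi-\iota_{\pi'}$ has mean in $[0,\log(1/p)]$ and $L^1$ norm at most $1+\log(1/p)$.*

*(c) If $W\to D\to D'$ is a Markov chain and $Q$ is a probability measure, then*
$$\|\iota(W;D')\|_2\le3+\Big\|\Big(\log\frac{dP_{D\mid W}}{dQ}\Big)_+\Big\|_2.$$

*(d) Suppose two joint laws of $(W,D)$ have the same $W$-marginal and total variation distance $\tau$. Their information densities can be coupled so that*
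$$\mathbb E|\iota-\iota'|\le\sqrt\tau\,(\|\iota\|_2+\|\iota'\|_2+4).$$

*Proof.* If $\mathbb Ee^\xi\le1$, then $\mathbb E\xi_+\le1/2$ and $\mathbb E\xi_+^2\le1$, since $u_+\le e^{u-1}$ and $u_+^2\le e^u$.

For (a), apply this to $\xi=\iota(W;D')-\iota(W;D)$, for which $\mathbb Ee^\xi\le1$ by a change of measure. In (b), the difference equals $\log(dP'_D/dP_D)\le\log(1/p)$, and its negative has exponential moment at most one.

For (c), write
$$\iota(W;D')=[\iota(W;D')-\iota(W;D)]+\log\frac{dP_{D\mid W}}{dQ}-\log\frac{dP_D}{dQ}.$$
The first term, the last term with its sign, and $-\iota(W;D')$ each have exponential moment at most one. This bounds the positive and negative parts of $\iota(W;D')$.

For (d), use a maximal coupling. By Cauchy–Schwarz, the disagreement event contributes at most $\sqrt\tau(\|\iota\|_2+\|\iota'\|_2)$. Let $p,p'$ be the conditional densities of $D$ given $W$, and let $q,q'$ be its marginal densities. The agreement event contributes at most
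$$\iint(p\wedge p')\Big|\log\frac p{p'}\Big|\,dP_W+\int(q\wedge q')\Big|\log\frac q{q'}\Big|\le4\tau,$$
because $(u\wedge v)|\log(u/v)|\le|u-v|$. ∎

We will use one consequence repeatedly. Suppose $W\to z\to y$, where $z\in\mathbb R^k$ satisfies $\|z_i\|_4\le Cr$ and has conditional density at most $(2\pi\eta r^2)^{-k/2}$ given $W$. Part (c) with $Q=N(0,r^2I_k)$ gives
$$\|\iota(W;y)\|_2\le Ck\log(eL).\tag{7}$$
For independent $X$ and $a$, we have $\iota(X;a,y)=\iota(X,a;y)-\iota(a;y)$. Hence (7) also bounds the information density of $k$ samples from model (6), under any prior on the sphere.

### A.2 Proofs for Section 2

*Proof of Proposition 1.* Put $G=\sqrt{1-t}\,V+\sqrt t\,W$. Then $V=\sqrt{1-t}\,G+\sqrt t\,\xi$, with $\xi$ standard normal and independent of $(G,y)$. The chain rule gives
$$J_r(t)=I(G;y)-I(V;y)=J_r(1)+\tfrac12\log t+I(G;V\mid y).\tag{8}$$
The last term is a Gaussian-channel information at SNR $1/t-1$. With $v=\operatorname{Var}(G\mid V,y)$, identity (4) yields
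$$J_r'(t)=\frac1{2t}-\frac{\mathbb Ev}{2t^2},\qquad J_r''(t)=-\frac1{2t^2}\mathbb E\Big(1-\frac vt\Big)^2\le0.$$
Monotonicity follows from data processing. Continuity at $0$ follows from lower semicontinuity of mutual information. Continuity at $1$ follows from $I(V;y)\le\frac12\log(1/t)$.

If $J_r(t)=J_r(1)$ for some $t<1$, then $V$ is independent of $y$. Gaussian convolution is injective, so $G$ is independent of $y$ and $J_r(1)=0$. Otherwise, concavity gives strict monotonicity. ∎

### A.3 Proofs for Section 3

*Proof of Proposition 2.* Let $b=\mathbb EU$ and $T=\operatorname{tr}\Sigma=1-\|b\|^2$. Set
$$G=\rho\langle a,U\rangle+\sqrt\eta\,\xi,\qquad G'=\rho(\langle a,b\rangle+\sqrt T\,W)+\sqrt\eta\,\xi,$$
and generate $y,y'$ from $rG,rG'$. Both $\langle a,U\rangle$ and $\langle a,b\rangle+\sqrt T\,W$ are standard normal, so $I(U,a;y)=I(W,a;y')$. Therefore
$$I(U;y\mid a)-\tilde J(T)=I(a;y')-I(a;y).\tag{9}$$

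For $\|w\|<1$, consider the centered Gaussian pair $(a,g)$ with standard marginals and $\operatorname{Cov}(a,g)=w$. Let $K_w$ be its density relative to $N(0,I_{d+1})$. Mehler's formula gives
$$\langle K_w,K_{w'}\rangle_{L^2}=(1-\langle w,w'\rangle)^{-1}.$$
The densities of $(a,G)$ and $(a,G')$ are $\mathbb EK_{\rho U}$ and $K_{\rho b}$. Let $\psi(u)=(1-\rho^2u)^{-1}$, and let $U'$ be an independent copy of $U$. Then
$$\|\mathbb EK_{\rho U}-K_{\rho b}\|_{L^2}^2=\mathbb E\psi(\langle U,U'\rangle)-2\mathbb E\psi(\langle U,b\rangle)+\psi(\|b\|^2).$$
Both inner products have mean $\|b\|^2$, and $0\le\psi''\le2L^3$ on $[-1,1]$. By Jensen's inequality and Taylor's theorem, the right side is at most
$$L^3\operatorname{Var}\langle U,U'\rangle=L^3(\|\Sigma\|_F^2+2b^\top\Sigma b)\le3L^3\|\Sigma\|_F.$$
Thus $(a,y)$ and $(a,y')$ are within total variation distance $L^{3/2}\|\Sigma\|_F^{1/2}$. Lemma 1(d) and (7) bound the absolute value of (9) by $CL^{3/4}\log(eL)\|\Sigma\|_F^{1/4}\le CL\|\Sigma\|_F^{1/4}$. ∎

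*Proof of Proposition 3.* Put $s=Lm^{8/9}$, $h=Lm^{7/9}$ and $\mathcal V=\mathcal V(\nu)$. Let $\Sigma$ be the posterior covariance given $(\tilde{\mathcal D}_k,Y_\gamma)$. Let $T=\operatorname{tr}\Sigma$ and $M_k(\gamma)=\mathbb ET\in[0,1]$. By (4), $\partial_\gamma F=M_k/2$ and $M_k'=-\mathbb E\|\Sigma\|_F^2$.

**Step 1: concentration of $T$.** For $\gamma\le2mL$, let $N$ be the conditional mean of $\iota(k,\gamma+h)-\iota(k,\gamma)$ given $(\tilde{\mathcal D}_k,Y_\gamma)$. This is the information of a Gaussian channel with SNR $h$ under the posterior, so $N\le hT/2$. Also,
$$\mathbb EN\ge hM_k(\gamma+h)/2,\qquad\mathbb E|N-\mathbb EN|\le2\mathcal V.$$
It follows that
$$\mathbb E|T-M_k(\gamma)|=2\mathbb E(M_k(\gamma)-T)_+\le2[M_k(\gamma)-M_k(\gamma+h)]+4\mathcal V/h.$$

**Step 2: one exchange.** Apply Proposition 2 to the posterior, and use Step 1 and the Lipschitz bound on $\tilde J$. For $\lambda\in[0,L]$, note also that $F(k,\gamma+\lambda)-F(k,\gamma)$ lies between $\lambda M_k(\gamma+h)/2$ and $\lambda M_k(\gamma)/2$. We obtain
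$$\Big|F(k+1,\gamma)-F(k,\gamma+\lambda)-\tilde J(M_k(\gamma))+\frac\lambda2M_k(\gamma)\Big|\le e_k(\gamma),\tag{10}$$
where
$$e_k(\gamma)=CL\big\{(-M_k'(\gamma))^{1/8}+M_k(\gamma)-M_k(\gamma+h)+\mathcal V/h\big\}.$$

**Step 3: the total error along a path.** Let $\lambda_k:[0,\infty)\to[0,L]$ be nondecreasing functions. Draw $\gamma_m$ uniformly from $[0,s]$, and set
$$\gamma_k=\gamma_{k+1}+\lambda_k(\gamma_{k+1}),\qquad k=m-1,\dots,0.$$
All these points lie in $[0,2mL]$. The map $\gamma_m\mapsto\gamma_k$ does not decrease distances, so $\gamma_k$ has density at most $1/s$. Moreover,
$$\int_0^\infty-M_k'\,d\gamma\le1,\qquad\int_0^\infty[M_k(\gamma)-M_k(\gamma+h)]\,d\gamma\le h.$$
By Jensen's inequality,
$$\mathbb E\sum_{k<m}e_k(\gamma_{k+1})\le CmL(s^{-1/8}+h/s+\mathcal V/h)\le C\mathcal E.$$
For each choice of the functions $\lambda_k$, fix a value of $\gamma_m$ for which the sum is at most $C\mathcal E$.

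**Step 4: two paths.** Take $\lambda_k\equiv\lambda$ and sum (10). This gives
$$F(m,\gamma_m)\le F(0,\gamma_m+m\lambda)+m\tilde J^*(\lambda)+C\mathcal E.$$
Since $F$ is $\frac12$-Lipschitz in $\gamma$ and $\gamma_m\le s\le\mathcal E$, part (i) follows.

Next take $\lambda_k(\gamma)=2\tilde J'(M_k(\gamma))$, which is nondecreasing. By concavity of $\tilde J$, for every $t\in[0,1]$,
$$\tilde J(M_k)-\lambda_kM_k/2\ge\tilde J(t)-\lambda_kt/2.$$
Summing (10) gives
$$F(m,\gamma_m)\ge F(0,\gamma_0)+m\tilde J(t)-(\gamma_0-\gamma_m)t/2-C\mathcal E.$$
Choosing $t=M_0(\gamma_0)$ proves (ii). ∎

### A.4 Proofs for Section 4

We first compare model (1) on a thin shell with model (6).

**Lemma 2.** *Let $0<\delta\le1$, and suppose $r\le\|X\|\le re^\delta$ and $\mathbb EJ_{\|X\|}(1)<\infty$. Use model (6) with radius $r$ and $U=X/\|X\|$. For $k\ge1$, put $\varepsilon_k=C\delta^{1/2}(kL)^{5/4}$.*

*(a) We have $|I(X;\mathcal D_k)-F(k,0)|\le k\,\mathbb EJ_{\|X\|}(\eta)+\varepsilon_k$. The two information densities can be coupled so that their $L^1$ distance is at most this bound plus one.*

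*(b) For every $x$ in the shell, $\sup_t|J_{\|x\|}(t)-\tilde J(t)|\le J_{\|x\|}(\eta)+\varepsilon_1$.*

*(c) For $\gamma\le4kL$, $|I(X;\sqrt\gamma X/r+Z)-F(0,\gamma)|\le\varepsilon_k$.*

*Proof.* On the shell, $N(0,r^2)\le e^\delta N(0,\|x\|^2)$. Concavity of mutual information in the input law gives $J_r(1)\le e^\delta J_{\|x\|}(1)$, so $J_r(1)<\infty$.

(a) Replace each covariate by $a_i'=\rho a_i+\sqrt\eta\,a_i''$, with independent standard Gaussian $a_i''$. Write $A,A'$ for the two covariate arrays, and let $\mathcal D_k'=(A',y)$. Then
$$0\le I(X;\mathcal D_k)-I(X;\mathcal D_k')=I(X;A\mid A',y)\le I(y;A\mid A',X)=k\,\mathbb EJ_{\|X\|}(\eta).$$
Lemma 1(a) compares the corresponding densities.

Given $(X,A')$, the channel inputs have the form $\|X\|(\rho\langle a_i',U\rangle+\sqrt\eta\,\xi_i)$. Replacing $\|X\|$ by $r$ gives model (6). The relative entropy between the two models is at most $Ck\delta^2L$, so their total variation distance is at most $C\delta\sqrt{kL}$. Now apply Lemma 1(d) and (7).

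(b) Monotonicity and subadditivity of $J_{\|x\|}$ give
$$J_{\|x\|}(t)-J_{\|x\|}(\eta)\le J_{\|x\|}(\eta+(1-\eta)t)-J_{\|x\|}(\eta)\le J_{\|x\|}(t).$$
By (8), the middle expression is a difference of two terms $I(V;y)$, each with $\operatorname{Var}(G\mid V)\ge\eta$. Changing the radius to $r$ changes each joint law by at most $C\delta\sqrt L$ in total variation. Apply Lemma 1(d) and (7).

(c) Since $\|X/r-U\|\le C\delta$, the total variation distance is at most $C\delta\sqrt\gamma$. Both information densities have $L^2$ norm at most $C(1+\gamma)$, by Lemma 1(c) with $Q=N(0,I_d)$. Apply Lemma 1(d). ∎

*Proof of Theorem 1.* Put $\delta=(mL)^{-3}$, $\Delta=Lm^{2/3}$ and $h=Lm^{7/9}$. Then $\varepsilon_m\le C$ and $m\varepsilon_1\le C$.

Suppose $p=\mu(\{0\})>0$. Both formulas at $x=0$ lie in $[0,\log(1/p)]$. By Lemma 1(b), this atom contributes at most $C$ to the unnormalized error. We give it its own class and ignore it below.

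**Step 1: the classes.** Define the shell index $j=\lfloor\delta^{-1}\log\|X\|\rfloor$. Comparison with weights proportional to $(2+|j|)^{-2}$ gives the entropy bound
$$H(j)\le C+2\log(1/\delta)+2\Lambda.$$
Fix a shell of probability $p_j>0$. Let $r=e^{j\delta}$, and let $\nu_j$ be the conditional law of $U=X/\|X\|$. In model (6) with prior $\nu_j$, set
$$f_u(k,\gamma)=\mathbb E[\iota_{\nu_j}(k,\gamma)\mid U=u].$$
Also set $g_x(\gamma)=i_x(\gamma/r^2)$, computed under the original prior $\mu$. Both functions are relative entropies, so they are nonnegative and nondecreasing in $\gamma$.

Consider the grid
$$k\in\lceil m^{2/3}\rceil\mathbb Z\cap[0,m],\qquad\gamma\in\Delta\mathbb Z\cap[0,4mL].$$
The class $c$ of $x$ consists of its shell index and all grid values of $\lfloor f_{x/\|x\|}/\Delta\rfloor$ and $\lfloor g_x/\Delta\rfloor$.

A nonnegative integer variable has entropy at most one plus its mean. Applying this to increments, a nondecreasing sequence of $n$ such variables has entropy at most $n$ plus the mean of its last term. Given the shell, the grid values of $f_U$ have mean at most $CmL$, because one smoothed sample carries at most $\frac12\log L$ nats. The grid values of $g_X$ have mean at most $CmL+\log(1/p_j)$, by Lemma 1(b). There are $O(m^{1/3})$ sequences, each of length $O(m^{1/3})$. Hence
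$$H(c)\le2H(j)+Cm^{2/3}.$$
Together with Lemma 2(a), this also shows that $I(X;\mathcal D_m)<\infty$. Let $p_c$ be the class probabilities, and put $\Delta_c=\Delta+\log(1/p_c)$. Then
$$\sum_cp_c\Delta_c\le C(Lm^{2/3}+\Lambda).\tag{11}$$

**Step 2: concentration within a class.** Fix a class. Write $\mathbb E_c$ for conditional expectation and $\nu_c$ for the conditional law of $U$. From now on, $\iota(k,\gamma)$ and $F$ refer to $\nu_c$.

Given $U$, the samples and $Y_\gamma$ are independent. Deleting one sample changes $\iota(k,\gamma)$ by a one-sample information density under the leave-one-out posterior. By (7), this change has second moment at most $CL^2$. The gradient of $\iota(k,\gamma)$ in $Y_\gamma$ is $U$ minus the posterior mean. The Efron–Stein and Gaussian Poincaré inequalities therefore give, on the grid,
$$\mathbb E_c\operatorname{Var}(\iota(k,\gamma)\mid U)\le CkL^2+\gamma\le C\Delta^2.$$

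Since $\nu_c\le\nu_j/p_c$, Lemma 1(b) shows that $\mathbb E_c[\iota(k,\gamma)\mid U]$ is within $1+\log(1/p_c)$ of $f_U(k,\gamma)$ in $L^1$. At a grid point, $f_U$ varies by at most $\Delta$ over the class. Thus $\mathbb E_c|\iota-F|\le C\Delta_c$ on the grid. By Lemma 1(a), rounding $(k,\gamma)$ down to the grid costs at most $C\Delta$ in $L^1$. We conclude that
$$\mathcal V(\nu_c)\le C\Delta_c.\tag{12}$$
Combining (12) with Lemma 1(b) and Lemma 2(a) gives
$$\mathbb E_c|\iota_\mu(X;\mathcal D_m)-F(m,0)|\le m\,\mathbb E_cJ_{\|X\|}(\eta)+C\Delta_c.\tag{13}$$

At a grid point, $g_x(\gamma)$ is within $\Delta$ of its class mean. By Lemma 1(b) and Lemma 2(c), that mean is within $C\Delta_c$ of $F(0,\gamma)$. Since $g_x$ is monotone and $F(0,\cdot)$ is $\frac12$-Lipschitz, every $x$ in the class satisfies
$$\sup_{\gamma\le3mL}|g_x(\gamma)-F(0,\gamma)|\le C\Delta_c.\tag{14}$$

**Step 3: lower bound on the formulas.** Let $\tilde\Phi,\tilde\Psi$ denote $\Phi_m,\Psi_m$ with $J_{\|x\|}$ replaced by $\tilde J$. By Lemma 2(b), this replacement changes either quantity by at most
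$$mJ_{\|x\|}(\eta)+C.\tag{15}$$
Given $t$, choose $\gamma=2m\tilde J'(t)/\|x\|^2$ in the definition of $\tilde\Psi$. The inner maximum is then attained at $t$, which shows that $\tilde\Psi\le\tilde\Phi$.

With $\theta=\|x\|^2/r^2\in[1,e^{2\delta}]$, we have
$$\tilde\Psi(x)=\inf_{\gamma\ge0}\{g_x(\gamma)+m\tilde J^*(\theta\gamma/m)\}.$$
We may restrict to $\gamma\le mL$, since $g_x$ is nondecreasing and $\tilde J^*$ vanishes on $[L,\infty)$. On this range, replacing $\theta$ by $1$ costs at most $C$. Proposition 3(i), (12) and (14) now give
$$\tilde\Phi(x)\ge\tilde\Psi(x)\ge F(m,0)-Cm^{2/9}\Delta_c.\tag{16}$$

**Step 4: the profile at large SNR.** To bound $R_x$ from above, we must control $g_x$ beyond the range of (14). Let $Y_\gamma=\gamma X/r+B_\gamma$, now with $X\sim\mu$, and define
$$\ell_\gamma(w)=e^{\langle w,Y_\gamma\rangle-\gamma\|w\|^2/2},\qquad\mathcal Z_\gamma=\int\ell_\gamma(x/r)\,\mu(dx).$$
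Fix $\gamma_1\ge0$ and a vector $b$ determined by $Y_{\gamma_1}$. In the filtration of $Y$, the likelihood ratio
$$N_\gamma=\frac{\ell_\gamma(b)/\ell_{\gamma_1}(b)}{\mathcal Z_\gamma/\mathcal Z_{\gamma_1}},\qquad\gamma\ge\gamma_1,$$
is a positive martingale starting at one. By the maximal inequality, the probability given the class that $\sup_\gamma\log N_\gamma>u$ is at most $e^{-u}/p_c$. Thus $\zeta(x)=\mathbb E[\sup_\gamma\log N_\gamma\mid X=x]$ satisfies
$$\zeta\ge0,\qquad\mathbb E_c\zeta(X)\le1+\log(1/p_c).\tag{17}$$
Since $g_x(\gamma)=\mathbb E[\log(\ell_\gamma(x/r)/\mathcal Z_\gamma)\mid X=x]$, we get, simultaneously for all $\gamma\ge\gamma_1$,
$$g_x(\gamma)\le g_x(\gamma_1)+\frac{\gamma-\gamma_1}2\,\mathbb E[\|x/r-b\|^2\mid X=x]+\zeta(x).\tag{18}$$

Taking $\gamma_1=0$ and $b=0$ gives $R_x(1)\le\zeta_0(x)$, where $\zeta_0$ satisfies (17).

Next take $b=\mathbb E[X/r\mid Y_{\gamma_1}]$. By (5), the expectation in (18) equals $2g_x'(\gamma_1)$ for almost every $\gamma_1$. Let $\gamma_0,t_0$ be as in Proposition 3(ii), and average (18) over $\gamma_1\in[\gamma_0,\gamma_0+h]$. For all $\gamma\ge\gamma_0+h$,
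$$g_x(\gamma)\le g_x(\gamma_0+h)+(\gamma-\gamma_0)\frac{g_x(\gamma_0+h)-g_x(\gamma_0)}h+\zeta_1(x),\tag{19}$$
where $\zeta_1$ also satisfies (17).

**Step 5: upper bound on the formulas.** Concavity of $F(0,\cdot)$ gives
$$R_0:=F(0,\gamma_0)-\gamma_0t_0/2=\sup_{\gamma\ge0}\{F(0,\gamma)-\gamma t_0/2\}\ge0.$$
By (14) and concavity, the slope in (19) is at most $t_1/2$, where $t_1=t_0+C\Delta_c/h$. Use (14) for $\gamma\le\gamma_0+h$ and (19) for larger $\gamma$. This gives
$$\sup_{\gamma\ge0}\{g_x(\gamma)-\gamma t_1/2\}\le R_0+h+C\Delta_c+\zeta_1(x).$$
If $t_1\le1$, the left side is at least $R_x(t_1)$, because $\theta\ge1$. If $t_1>1$, we use $R_x(1)\le\zeta_0(x)$ instead.

Evaluate the objective of $\tilde\Phi$ at $\min\{t_1,1\}$. Moving from $t_0$ to this point increases $m\tilde J$ by at most $CmL\Delta_c/h=Cm^{2/9}\Delta_c$. Proposition 3(ii) therefore yields
$$\tilde\Phi(x)\le F(m,0)+Cm^{2/9}\Delta_c+\zeta_0(x)+\zeta_1(x).\tag{20}$$

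By (13), (15), (16), (17) and (20), the $L^1$ error of either formula on the class is at most
$$2m\,\mathbb E_cJ_{\|X\|}(\eta)+Cm^{2/9}\Delta_c.$$
Average over classes using (11), and divide by $m$. ∎

*Proof of Theorem 2.* Proposition 1 gives $J_r(1)\le J_r(\eta)+L$, so $\omega(1)=O(1)$. We also have
$$\mathbb E\sup_t|J_{\|X\|}(t)-J(t)|\to0.\tag{21}$$
Indeed, on the shell $|\log\|X\||\le\delta/2$, Lemma 2(b) bounds the supremum by $J_{\|X\|}(\eta)+J(\eta)+2\varepsilon_1$. The complement contributes at most $\omega(\eta)+o(1)$. Let $m\to\infty$, then $\delta\to0$, then $\eta\to0$.

Write $t_k=t_k(X)$ and $w_k=J_{\|X\|}(t_k)$. By the definition of $\Phi_k$,
$$h\,w_{k+h}\le\Phi_{k+h}(X)-\Phi_k(X)\le h\,w_k\qquad(h\ge1).\tag{22}$$
The channel is not almost everywhere constant, so $J_{\|X\|}$ is strictly increasing when $X\ne0$. Hence $w_k$ and $t_k$ are nonincreasing in $k$. Set $U=X/\|X\|$, with a fixed unit vector when $X=0$.

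**Step 1: side information.** Let $S$ consist of:

- the shell index of $X$, with $\delta=1/m$;
- the monotone sequence $(\lfloor\sqrt m\,t_k\rfloor)_{k\le m}$;
- an observation $\sqrt\gamma U+Z$, with $\gamma\le\sqrt m$ chosen below.

Then $I(X;S)=O(\sqrt m\log m+\Lambda)=o(m)$. Let $b_k,\Sigma_k$ be the mean and covariance of $U$ given $\mathcal F_k=\sigma(\mathcal D_k,S)$, and let $T_k=\operatorname{tr}\Sigma_k=1-\|b_k\|^2$. By (4), we can choose a deterministic $\gamma$ such that
$$\mathbb E\|\Sigma_K\|_F^2\le m^{-1/2}.\tag{23}$$

Let $N_k$ be the information in one new sample under the posterior given $\mathcal F_k$. Apply Lemma 2(a,b) and Proposition 2 to this posterior, and use (21) and (23). Letting $m\to\infty$ and then $\eta\to0$ gives
$$\mathbb E|N_K-J(T_K)|\to0.\tag{24}$$

**Step 2: identifying $T_K$.** Put $\iota_k^S=\iota(X;\mathcal D_k,S)$. By Lemma 1(a) and Theorem 1,
$$\max_{1\le k\le2m}\mathbb E|\iota_k^S-\Phi_k(X)|=o(m).$$
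Fix $\epsilon\in(0,1)$ and let $h=\lceil\epsilon m\rceil$. The samples are independent given $X$, so
$$hN_k\ge\mathbb E[\iota_{k+h}^S-\iota_k^S\mid\mathcal F_k].$$
By (22), $N_k\ge\mathbb E[w_{k+h}\mid\mathcal F_k]$ up to an error that vanishes in $L^1$, uniformly in $k\le m$. Monotonicity gives $\mathbb E(w_K-w_{K+h})\le h\omega(1)/m$. Letting $\epsilon\to0$ after $m\to\infty$, we obtain
$$\mathbb E\big(\mathbb E[w_K\mid\mathcal F_K]-N_K\big)_+\to0.$$
In the other direction, (22) gives
$$\sum_{k=1}^m\mathbb EN_k=\mathbb E[\iota_{m+1}^S-\iota_1^S]\le\sum_{k=1}^m\mathbb Ew_k+o(m).$$
Thus $N_K-\mathbb E[w_K\mid\mathcal F_K]\to0$ in $L^1$. The side information determines $t_K$ to within $m^{-1/2}$. By (21), (24), and uniform continuity of $J$ and $J^{-1}$,
$$\mathbb E|T_K-t_K|\to0.\tag{25}$$

**Step 3: removing the side information.** The chain rule gives
$$\sum_{k=1}^mI(S;y_{k+1}\mid a_{k+1},\mathcal D_k)\le I(S;X)=o(m).$$
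Choose a bounded function $\phi$ such that $g(z)=\int\phi(y)P(dy\mid z)$ is not almost everywhere constant. If the channel is not even, choose $\phi$ so that $g$ is not almost everywhere even. For a fresh covariate $a$, Pinsker's inequality gives
$$\mathbb E[g(\langle a,X\rangle)\mid a,\mathcal F_K]-\mathbb E[g(\langle a,X\rangle)\mid a,\mathcal D_K]\to0\quad\text{in }L^2.$$
We may replace $X$ by $U$, because $g(r\,\cdot)\to g$ in Gaussian $L^2$ as $r\to1$.

Let $\beta_n$ be the coefficients of $g$ in the orthonormal Hermite basis $(H_n)$. For unit vectors $u,u'$,
$$\mathbb E\,H_n(\langle a,u\rangle)H_{n'}(\langle a,u'\rangle)=\mathbf 1_{n=n'}\langle u,u'\rangle^n.$$
Consequently,
$$\sum_n\beta_n^2\,\mathbb E\big\|\mathbb E[U^{\otimes n}\mid\mathcal F_K]-\mathbb E[U^{\otimes n}\mid\mathcal D_K]\big\|^2\to0.$$
Fix $n\ge1$ with $\beta_n\ne0$, taking $n$ odd if the channel is not even.

Write $b=b_K$, and let $\tilde U$ be an independent copy of $U$ given $\mathcal F_K$. By (23), both $\langle U,\tilde U\rangle-\|b\|^2$ and $\langle U,b\rangle-\|b\|^2$ vanish in $L^2$. Expanding the squared norm shows that $\mathbb E[U^{\otimes n}\mid\mathcal F_K]-b^{\otimes n}\to0$ in $L^2$.

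Now let $(X',S')$ be an independent copy of $(X,S)$ given $\mathcal D_K$, with corresponding $U'$ and $b'$. Both $b^{\otimes n}$ and $b'^{\otimes n}$ approach $\mathbb E[U^{\otimes n}\mid\mathcal D_K]$. Therefore
$$\langle b,b'\rangle^n-\|b\|^{2n}\to0\quad\text{in }L^2.$$
Given $(\mathcal D_K,S,S')$, the vectors $U,U'$ are independent with means $b,b'$. Hence (23) implies $\langle U,U'\rangle-\langle b,b'\rangle\to0$ in $L^2$. Taking $n$th roots and using (25) proves both overlap statements.

If $n$ is odd, then $\langle b,b'\rangle-\|b\|^2\to0$, and symmetry gives $\mathbb E\|b-b'\|^2\to0$. Thus $b-\mathbb E[U\mid\mathcal D_K]\to0$ in $L^2$. Finally,
$$\|U-b\|^2=T_K-2\langle U-b,b\rangle.$$
The error statement follows from (23), (25), and $\mathbb E\|X-U\|^2\to0$. ∎

*Proof of Corollary 1.* By (4) and Fatou's lemma, $\mathsf i$ is $\frac12$-Lipschitz. The profiles are monotone, so they converge locally uniformly in probability.

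Restricting the infimum in $\Psi_k(X)/m$ to $\gamma\le Am$ changes it by at most
$$\max_t\{\alpha J(t)-At/2\}+o_{\mathbb P}(1).$$
This maximum tends to zero as $A\to\infty$, and the same truncation applies to $\varphi$. Together with (21), this shows that $\Psi_k(X)/m\to\varphi(\alpha)$ in probability. Since $0\le\Psi_k(X)\le kJ_{\|X\|}(1)$, (21) upgrades the convergence to $L^1$. Theorem 1 now gives the first claim, and also $\Phi_k(X)/m\to\varphi(\alpha)$.

The map $k\mapsto\Phi_k(X)$ is concave, so $\varphi$ is concave. At each point of differentiability, (21) and (22) give $t_k(X)\to J^{-1}(\varphi'(\alpha))$ in probability. Apply Theorem 2 with $m$ replaced by any fixed integer multiple of $m$. The minimum mean squared error, as a function of $\alpha$, then converges locally in $L^1$ to $J^{-1}(\varphi'(\alpha))$. These functions are nonincreasing, so they converge at every continuity point of the limit. ∎
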